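# How Much Experience Does a Continual Learner Need to Have Low Deviation Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual reinforcement learning concerns agents that act in one unbroken stream of experience, with no resets and no Markov state. Deviation regret evaluates such an agent by comparing its discounted return with what other policies would have earned from the same histories. This work determines how much experience is needed to make that regret small against a large or infinite policy class, in every environment. For all policies over $S$ agent states and $A$ actions, average regret $\varepsilon$ takes $S\,\varepsilon^{-\max\{2,\,1+\log A/\log(1/\gamma)\}+o(1)}$ steps whenever $S\gg\log(1/\varepsilon)$. The usual $\varepsilon^{-2}$ rate therefore holds exactly when the discount factor $\gamma$ is at most $1/A$. We also show that a class of deterministic policies is learnable if and only if its Littlestone dimension is finite, and we find the exact exponent of the effective horizon for every such class.

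## 1 Introduction

Most guarantees in reinforcement learning assume that the agent observes a Markov state, can restart, or owns a correct model class. An agent that is much simpler than its environment has none of these. It also cannot hope to match the lifetime reward of the best policy, since one early action may be irreversible.

Elelimy et al. (2025) proposed *deviation regret* for this setting. At every step, the agent's expected return is compared with the return it would obtain by systematically changing its behavior from that step on. They set the goal of driving the average of this difference to zero in every environment. Their concrete example of a comparison class is the set of all policies the agent can represent. They prove that deviation regret can be estimated consistently, which leaves open how quickly it can be reduced.

The size of the class is the obstacle. An agent with $S$ internal states has $A^S$ deterministic policies, so it cannot try each one. It cannot learn state by state either, because its states need not be Markov. It has to evaluate many policies off-policy while keeping its own regret low.

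The main contribution of this work is to determine the cost of doing so. We give a learning rule whose learning time is logarithmic in the number of deviations and, for fixed $\gamma$ and $A$, polynomial in $1/\varepsilon$. We prove that its exponent is optimal for tabular policies. This exponent equals $2$ up to $\gamma=1/A$ and then grows without bound. With two actions it is about $7.6$ at $\gamma=0.9$. Finally, we characterize the learnable classes of deterministic policies and the dependence of each on the horizon.

## 2 Background

We consider actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and a discount factor $\gamma\in(0,1)$. Throughout, $p:=1-\gamma$ and logarithms are natural.

### 2.1 History Processes

At step $t$ the agent holds a history $h_t$, consisting of an initial observation and all later actions and observations. It takes an action $a_t$ and receives an observation from a countable set, which determines a reward $r_t\in[0,1]$. An *environment* is an arbitrary map from $(h_t,a_t)$ to the law of this observation. We write $\ell_t:=1-r_t$ for the loss.

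The *agent state* $s_t\in\mathcal S$ is a function of $h_t$. We take it to be a component of the latest observation. This covers every other state function, since the environment could compute that function itself.

A *policy* maps states to action distributions. Given a policy class $\Pi$, a *learning rule* $\sigma$ maps each history to a distribution over $\Pi$, from which the policy for that step is drawn. We write $\sigma(a|h)$ for the resulting action probability. The normalized value is

$$V^\sigma(h_t):=p\,\mathbb E^\sigma\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,h_t\Big]\in[0,1].$$

In $\sum_{t\le T}\mathbb E^\sigma V^\sigma(h_t)$, the coefficient of $\mathbb E^\sigma r_i$ is $1-\gamma^i$ for $i\le T$ and at most $\gamma^{i-T}$ for $i>T$. Hence

$$\Big|\sum_{t\le T}\mathbb E^\sigma\big[V^\sigma(h_t)-r_t\big]\Big|\le\frac1p.\tag{1}$$

### 2.2 Deviation Regret

A *deviation* is a map $\phi:\Pi\to\Pi$, which we also allow to depend on the history. The rule $\phi\sigma$ applies $\phi$ to every policy drawn by $\sigma$. Along the histories generated by $\sigma$, the deviation regret is

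$$\mathrm{Reg}_T(\phi):=\sum_{t\le T}\big(V^{\phi\sigma}(h_t)-V^\sigma(h_t)\big).$$

Divided by $pT$, this is the quantity of Elelimy et al. (2025) with an infinite evaluation horizon. Truncating returns after $H$ steps changes each term by at most $\gamma^H$.

An *external* deviation ignores its argument. When it always returns $\pi$, we write $\mathrm{Reg}_T(\pi)$. The average of $V^\pi(h_t)$ is then the excursion objective of $\pi$ (Degris et al., 2012), with the agent as the behavior policy.

## 3 Problem Formulation and Related Works

**Definition 3.1** (Learning time). For a set $\Phi$ of deviations, $T(\varepsilon)$ is the infimum of all $T_0$ with the following property. For each integer $T\ge T_0$, some learning rule satisfies $\mathbb E\,\mathrm{Reg}_T(\phi)\le\varepsilon T$ for every $\phi\in\Phi$ in every environment.

The learning time of a class $\Pi$ is that of its external deviations. Our problem is to determine it. All our lower bounds also hold for agents that may use arbitrary action distributions.

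When the state is Markov, the related discounted regret is well understood (He et al., 2021; Zamir et al., 2026). In our units it gives a learning time of $\tilde O(SA/(p\varepsilon^2))$ for small $\varepsilon$. For general environments, Lattimore et al. (2013) obtain an $\varepsilon^{-2}$ bound that is nearly linear in the number of candidate models, one of which must be correct. Dong et al. (2022) allow arbitrary agent states, but their regret contains a linear term that measures the inadequacy of the state.

Expert algorithms for reactive environments need no model (de Farias and Megiddo, 2006; Poland and Hutter, 2005). They evaluate an expert by following it, so their cost grows at least linearly with the number of experts. Hindsight rationality (Morrill et al., 2021), which deviation regret extends, concerns games that can be replayed.

Logarithmic dependence on the class size is known when resets are available. Kearns et al. (1999) reuse random trajectories across policies, at a cost exponential in the horizon. Jia et al. (2023) characterize agnostic learning in episodic MDPs with a generative model through the spanning capacity of the class. They also show that this capacity does not suffice for online access. Krishnamurthy et al. (2025) study other forms of resets. In these works exploration is free, since only the final policy is judged. Here exploration adds to the regret, and this affects the exponent.

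## 4 Follow-on Traces and Branching

In this section $\Phi$ has $K\ge2$ elements, and either $\Pi$ is finite or all deviations are external. Proofs of all results are in Appendix A.

### 4.1 The Learning Rule

Fix $\theta\in(0,1/4]$ and let $\eta:=p\theta$. Each deviation has a weight and a trace, starting from $w_1^\phi=1$ and $z_1^\phi=\eta$. At step $t$ the rule plays a distribution $\nu_t$ over $\Pi$ that satisfies

$$\nu_t=\frac{\sum_\phi w_t^\phi z_t^\phi\;\phi\nu_t}{\sum_\phi w_t^\phi z_t^\phi},\tag{2}$$

where $\phi\nu$ is the image of $\nu$ under $\phi$. For finite $\Pi$, this is a stationary distribution of a Markov chain. For external deviations it is an explicit mixture. The rule then computes, for each $\phi$,

$$\rho_t=\frac{(\phi\sigma)(a_t|h_t)}{\sigma(a_t|h_t)},\qquad y_t=\rho_tz_t,\qquad u_t=\frac1{1+p\,\ell_t\,y_t},$$

$$w_{t+1}=u_tw_t,\qquad z_{t+1}=\eta+\gamma u_ty_t.\tag{3}$$

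We omit the superscript $\phi$ when possible. We set $\rho_t=1$ after an action of probability zero, so that the rule is defined on all histories.

Several ingredients are known. Without the factor $u_t$, the trace is the follow-on trace of emphatic TD (Sutton et al., 2016). The fixed point (2) is the device of Blum and Mansour (2007). The factor $u_t$ is a logarithmic damping of importance-weighted losses, as in the analysis of Neu (2015). With frozen weights and external deviations, the rule resembles fixed share (Herbster and Warmuth, 1998) and the geometric resampling of Xu et al. (2024).

Our analysis rests on two choices: the same factor damps the weight and the trace, and the fixed point is weighted by their product. The first choice ensures that no deviation is penalized more than it deserves, however large its importance ratios are.

**Lemma 4.1.** For any deviation $\phi$, in $\Phi$ or not, the weight computed by (3) satisfies

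$$\mathbb E\log\frac1{w^\phi_{T+1}}\le\eta\,\mathbb E\sum_{t\le T}\big(1-V^{\phi\sigma}(h_t)\big).$$

Let $\langle f\rangle_t:=\sum_\phi w_t^\phi f^\phi/\sum_\phi w_t^\phi$. The second choice gives a conservation law. Evaluating (2) at the action taken yields

$$\langle y_t\rangle_t=\langle z_t\rangle_t.\tag{4}$$

Individual traces may be huge, but importance weighting leaves their weighted mean unchanged. The remaining error is the amount removed by damping,

$$D_t:=\langle y_t(1-u_t^2)\rangle_t\ge0.$$

**Lemma 4.2.** Almost surely, $\langle z_t\rangle_t\le2\theta$ for all $t$, and for every $\phi\in\Phi$,

$$\eta\sum_{t\le T}\ell_t\le\log\frac{K}{w^\phi_{T+1}}+\theta+\sum_{t\le T}D_t.$$

### 4.2 Branching Numbers

The damping is governed by how many different things the deviations can do in a short window. For a class $\Pi$ of deterministic policies, let $\Pi_{s,a}:=\{\pi\in\Pi:\pi(s)=a\}$.

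**Definition 4.3** (Branching numbers). Set $N_{-1}(\Pi):=\mathbf 1\{\Pi\ne\emptyset\}$ and

$$N_k(\Pi):=\max_s\sum_aN_{k-1}(\Pi_{s,a}).$$

Equivalently, label the internal nodes of the complete $A$-ary tree of depth $k+1$ with states. Each policy then follows one path from the root to a leaf. The number $N_k(\Pi)$ is the largest possible number of distinct paths, and it is nondecreasing in $k$. For two actions it is the thicket shatter function of Bhaskar (2021), up to a shift of index.

**Lemma 4.4.** For all $t\ge1$ and $k\ge0$,

$$\mathbb E\max_{\phi\in\Phi}\rho^\phi_t\cdots\rho^\phi_{t+k}\le N_k\tag{5}$$

holds with $N_k=\min\{K,A^{k+1}\}$. It also holds with $N_k=N_k(\Pi)$ if $\Pi$ is deterministic, the deviations are external, and along any history the actions recommended by each deviation agree with a single policy in $\Pi$.

**Lemma 4.5.** Suppose that (5) holds, and let $\beta:=\gamma/(1-2\eta)$. For every integer $H\ge1$,

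$$\mathbb E\sum_{t\le T}D_t\le\eta T\Big(2\beta^H+8\theta p\sum_{k<H}\gamma^kN_k\Big).$$

The proof splits each trace at age $H$. The young part is controlled by (5). Little mass survives to become old, and damping cannot remove more old mass than has arrived.

## 5 How Long Does Learning Take?

Given numbers $N_k\ge1$, define

$$B_\varepsilon:=p\sum_{k\ge0:\ \gamma^k>\varepsilon/16}\gamma^kN_k,\qquad\alpha:=\frac{\log A}{\log(1/\gamma)}.$$

**Theorem 5.1.** Let $\Phi$ be as in Section 4, let $N_k$ be as in Lemma 4.4, and let $\varepsilon\in(0,1]$. Run the rule (2)–(3) with $\theta=\varepsilon/(32B_\varepsilon)$. In every environment, $\mathbb E\,\mathrm{Reg}_T(\phi)\le\varepsilon T$ for all $\phi\in\Phi$ and all

$$T\ge\frac{72\,B_\varepsilon\log K}{p\,\varepsilon^2}.$$

Moreover, $B_\varepsilon\le A\,(1+\log(16/\varepsilon))\,(16/\varepsilon)^{\max\{0,\alpha-1\}}$.

The exponent of $1/\varepsilon$ in this bound exceeds $2$ when $\gamma A>1$. Our main result shows that no agent can improve it.

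**Theorem 5.2.** Fix $A\ge2$ and $\gamma\in(0,1)$. Let $\Pi$ be the class of all deterministic policies, or of all stochastic policies, on $S$ states. As $\varepsilon\to0$ with $S/\log(1/\varepsilon)\to\infty$,

$$T(\varepsilon)=S\,\varepsilon^{-\max\{2,\,1+\alpha\}+o(1)}.$$

Some growth of $S$ is necessary. If $S=o(\log(1/\varepsilon))$, then Theorem 5.1 with $N_k\le A^S$ gives the exponent $2$ for deterministic policies.

The exponent has a simple interpretation. A reward hidden behind $k$ actions matters while $\gamma^k\ge\varepsilon$, and there are then up to $A^k\approx\varepsilon^{-\alpha}$ places to look. If each failed attempt has constant cost, the agent can afford only one every $1/\varepsilon$ steps.

The difficulty in the proof is to make attempts costly with few states. The comparator cannot tell a wrong location from the right one when both display the same state. It then pays for failed attempts too, and the agent gains negative regret by declining them. We resolve this with a sequence of checks whose fees grow geometrically. In expectation, the fee for reaching a check outweighs anything the agent can gain by stopping there.

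We next allow any state set and any class of deterministic policies. Consider complete binary trees whose nodes carry states and whose two edges at each node carry distinct actions. The *Littlestone dimension* of $\Pi$ is the greatest depth of such a tree in which every path is followed by a policy in $\Pi$ (Littlestone, 1988; Daniely et al., 2015).

**Theorem 5.3.** Let $\Pi$ be a class of deterministic policies with Littlestone dimension $d\ge1$, and let $N_k=N_k(\Pi)$. Let $\varepsilon\le10^{-4}$, $\Lambda:=\log(1/\varepsilon)$ and $X:=72\,dB_\varepsilon/(p\varepsilon^2)$. For a universal constant $c>0$,

$$\frac{c}{p\,\varepsilon^2}\max\Big\{d,\ \max_{k\ge0:\ \gamma^k\ge256\varepsilon\Lambda}\frac{\gamma^{2k}N_k}{\Lambda^2}\Big\}\le T(\varepsilon)\le2X\log(2AX).$$

In particular, $T(\varepsilon)$ is finite if and only if $d$ is finite.

The two bounds have the same dependence on the horizon. Following Bhaskar (2021), define the *density* of $\Pi$ by $\delta(\Pi):=\limsup_k\log N_k(\Pi)/\log k$.

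**Corollary 5.4.** If $1\le d<\infty$ and $\varepsilon\le10^{-4}$ is fixed, then $\delta(\Pi)\le d$ and

$$\limsup_{\gamma\to1}\frac{\log T(\varepsilon)}{\log\frac1{1-\gamma}}=1+\delta(\Pi).$$

For example, on an infinite state set, take the policies that play action $0$ in all but at most $d$ states. Then $N_k=\sum_{i\le d}\binom{k+1}{i}(A-1)^i$, and the horizon exponent is $d+1$.

**Summary.** Littlestone dimension decides whether learning is possible, and branching numbers control its additional cost. For large tabular classes, giving up the Markov property keeps the learning time linear in $S$. It changes the accuracy exponent exactly when $\gamma>1/A$.

## 6 Discussion

Deviation regret also controls lifetime reward when the comparator forgets where it started. Mambelli et al. (2024) make this comparison between the excursion and on-policy objectives of a finite ergodic chain, and it extends to history processes. Suppose that, for every $k$, the expected $k$-step reward of $\pi$ differs by at most $\tau$ between any two histories of equal length. Since

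$$V^\pi(h_t)=p^2\sum_k\gamma^k\,\mathbb E^\pi[r_t+\dots+r_{t+k}\mid h_t],$$

its values at such histories differ by at most $p\tau$. Applying (1) to $\pi$ and to $\sigma$ gives

$$\mathbb E^\pi\sum_{t\le T}r_t-\mathbb E^\sigma\sum_{t\le T}r_t\le\mathbb E\,\mathrm{Reg}_T(\pi)+p\tau T+\frac2p.$$

Raising $\gamma$ shrinks the middle term, and our theorems quantify what this costs in the first.

Our results have three limitations. The guarantees are in expectation. The rule stores two numbers per deviation, so it is computationally inefficient for large classes. Finally, Theorem 5.3 leaves a gap between the weights $\gamma^{2k}$ and $\gamma^k$, and between the maximum and the product of its two parameters. Theorem 5.2 closes both gaps for tabular classes, up to $\varepsilon^{o(1)}$, but we do not have a joint sharp rate for every class.

## 7 Conclusions

We determined the learning time for deviation regret against all tabular policies, up to subpolynomial factors, with no assumption on the environment. The optimal rate is attained by follow-on traces together with a behavior that conserves their weighted mean. The same rule shows that Littlestone dimension characterizes learnability, and it attains the optimal horizon exponent for every learnable class of deterministic policies.

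## Appendix A - Proofs

### A.1 Proof Lemma 4.1

Let $U_t:=1-V^{\phi\sigma}(h_t)$ and

$$W_t:=\frac{1+(z_t-\eta)U_t}{w_t}.$$

Since $z_t\ge\eta$, we have $W_t\ge1/w_t$. Also $W_1=1$. By (3),

$$W_{t+1}=\frac{1+\gamma u_ty_tU_{t+1}}{u_tw_t}=\frac{1+z_t\rho_t(p\ell_t+\gamma U_{t+1})}{w_t}.$$

The Bellman equation for $\phi\sigma$ gives $\mathbb E[\rho_t(p\ell_t+\gamma U_{t+1})\mid h_t]\le U_t$. The inequality accounts for actions to which $\sigma$ gives probability zero, whose omitted terms are nonnegative. Therefore

$$\mathbb E[W_{t+1}\mid h_t]\le\frac{1+z_tU_t}{w_t}\le(1+\eta U_t)W_t\le e^{\eta U_t}W_t.$$

It follows that $\mathbb E\big[w_{T+1}^{-1}\exp(-\eta\sum_{t\le T}U_t)\big]\le1$. Jensen's inequality finishes the proof. ∎

### A.2 Proof Lemma 4.2

Let $\mu_t:=\langle z_t\rangle_t$ and $c_t:=\langle y_tu_t^2\rangle_t$. By (4), $c_t=\mu_t-D_t$. Since $1-u_t=p\ell_ty_tu_t$ and $u_t\le1$,

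$$1-p\mu_t\le\langle u_t\rangle_t\le1-p\ell_tc_t.\tag{6}$$

For any $f$ we have $\langle f\rangle_{t+1}=\langle u_tf\rangle_t/\langle u_t\rangle_t$. Hence

$$\mu_{t+1}=\eta+\frac{\gamma c_t}{\langle u_t\rangle_t}.\tag{7}$$

Because $\theta\le1/4$, we have $\beta=\gamma/(1-2\eta)\le(1-p)/(1-p/2)\le1-p/2$. If $\mu_t\le2\theta$, then (6) and (7) give

$$\frac{\gamma}{\langle u_t\rangle_t}\le\beta,\qquad\mu_{t+1}\le p\theta+(1-p/2)\,2\theta=2\theta.\tag{8}$$

As $\mu_1=\eta$, both bounds hold for all $t$.

Equation (7) also gives $\mu_{t+1}\ge p\theta+\gamma c_t$. Thus

$$\theta-c_{t+1}\le\gamma(\theta-c_t)+D_{t+1},$$

and this holds for $t=0$ with $c_0:=0$. Unrolling gives $\theta-c_t\le\gamma^t\theta+\sum_{i\le t}\gamma^{t-i}D_i$. The right side is nonnegative and $\ell_t\in[0,1]$, so

$$p\sum_{t\le T}\ell_t(\theta-c_t)\le\theta+\sum_{t\le T}D_t.$$

Finally, by (6),

$$w^\phi_{T+1}\le\sum_{\phi'}w^{\phi'}_{T+1}=K\prod_{t\le T}\langle u_t\rangle_t\le K\exp\Big(-p\sum_{t\le T}\ell_tc_t\Big).$$

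Combining the last two displays proves the lemma. ∎

### A.3 Proof Lemma 4.4

Each product of ratios has expectation at most $1$. Bounding the maximum by the sum gives $K$. Each product is also at most $\prod_{i=t}^{t+k}\sigma(a_i|h_i)^{-1}$, and each factor has conditional expectation at most $A$. This gives $A^{k+1}$.

For the last claim, define for $\Pi'\subseteq\Pi$

$$Z_{t,k}(\Pi'):=\frac{\mathbf 1\{\exists\pi\in\Pi':\ \pi(s_i)=a_i\text{ for }t\le i\le t+k\}}{\prod_{i=t}^{t+k}\sigma(a_i|h_i)}.$$

The hypothesis implies that the maximum in (5) is at most $Z_{t,k}(\Pi)$. Moreover,

$$Z_{t,k}(\Pi')=\frac{Z_{t+1,k-1}(\Pi'_{s_t,a_t})}{\sigma(a_t|h_t)}.$$

Induction on $k$, starting at $k=-1$, gives $\mathbb E[Z_{t,k}(\Pi')\mid h_t]\le\sum_aN_{k-1}(\Pi'_{s_t,a})\le N_k(\Pi')$. ∎

### A.4 Proof Lemma 4.5

Decompose each trace by age as $z_t=\sum_kz_{t,k}$, where

$$z_{t,0}=\eta,\qquad z_{t+1,k+1}=\gamma u_t\rho_tz_{t,k},\qquad z_{t,k}=0\ \text{ for }k\ge t.$$

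Let $z_t^-$ be the sum over $k<H$ and $z_t^+$ the sum over $k\ge H$. Put $y_t^\pm:=\rho_tz_t^\pm$ and $D_t^+:=\langle y_t^+(1-u_t^2)\rangle_t$.

For a deviation with $y_t^+\ge y_t^-$, we have $y_t\le2y_t^+$. For any other deviation,

$$1-u_t^2\le2(1-u_t)\le2py_t\le4py_t^-.$$

Since $\langle y_t\rangle_t\le2\theta$, the two cases give

$$D_t\le2D_t^++8\eta\max_\phi y_t^{-,\phi}.\tag{9}$$

*Young part.* For $k<t$ we have $\rho_tz_{t,k}\le\eta\gamma^k\rho_{t-k}\cdots\rho_t$. By (5),

$$\mathbb E\max_\phi y_t^{-,\phi}\le\theta p\sum_{k<H}\gamma^kN_k.$$

*Old part.* By (8),

$$\langle z_{t+1,k+1}\rangle_{t+1}\le\beta\,\langle u_t^2\rho_tz_{t,k}\rangle_t.\tag{10}$$

Since $u_t\le1$ and $\mathbb E[\rho_t\mid h_t]\le1$, iterating (10) gives $\mathbb E\langle z_{t,H}\rangle_t\le\eta\beta^H$ for all $t$. Summing (10) over $k\ge H$ and using $\beta\le1$ gives

$$\langle z^+_{t+1}\rangle_{t+1}\le\langle z_{t+1,H}\rangle_{t+1}+\langle y_t^+\rangle_t-D_t^+.$$

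Taking expectations,

$$\mathbb ED_t^+\le\eta\beta^H+\mathbb E\langle z_t^+\rangle_t-\mathbb E\langle z_{t+1}^+\rangle_{t+1}.$$

This telescopes, and $z_1^+=0$. Hence $\sum_{t\le T}\mathbb ED_t^+\le\eta T\beta^H$. Substituting both parts into (9) proves the lemma. ∎

### A.5 Proof Theorem 5.1

Let $H$ be the least integer with $\gamma^H\le\varepsilon/16$. Then $B_\varepsilon=p\sum_{k<H}\gamma^kN_k\ge1-\gamma^H\ge15/16$, so $\theta\le\varepsilon/30$. Lemmas 4.1, 4.2 and 4.5, together with (1), give

$$\mathbb E\,\mathrm{Reg}_T(\phi)\le\frac{\log K}{p\theta}+\frac2p+T\big(2\beta^H+8\theta B_\varepsilon\big).\tag{11}$$

Since $p\le\log(1/\gamma)$ and $\gamma^{H-1}>\varepsilon/16$, we have $pH\le1+\log(16/\varepsilon)$. Therefore

$$\beta^H\le\gamma^He^{4\theta pH}\le\gamma^H\exp\Big(\tfrac4{30}\,\varepsilon\big(1+\log\tfrac{16}\varepsilon\big)\Big)\le2\gamma^H\le\frac\varepsilon8.$$

Also $8\theta B_\varepsilon=\varepsilon/4$, so the last term of (11) is at most $\varepsilon T/2$. The first two terms sum to at most $36B_\varepsilon\log K/(p\varepsilon)$. For the stated $T$ this is at most $\varepsilon T/2$.

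For the bound on $B_\varepsilon$, note that $A=\gamma^{-\alpha}$. For $k<H$,

$$\gamma^kN_k\le A(\gamma^k)^{1-\alpha}\le A(16/\varepsilon)^{\max\{0,\alpha-1\}}.$$

Summing and using the bound on $pH$ completes the proof. ∎

### A.6 Two Lemmas for the Lower Bounds

Let $L:=\lceil1/p\rceil$. Our hard environments consist of consecutive *rounds* of $m-1+L$ steps. The first $m$ actions of a round are its *decisions*, and the other actions have no effect. The states in a round are determined by the earlier history and the decisions. A *payoff* in $[0,1]$ is generated at the last decision. It is paid as the reward on that step and on the next $L-1$ steps. All other rewards are zero.

Call a deterministic policy $\pi$ *steady* if, for each round, its expected payoff from playing that whole round does not depend on the earlier history. In a given round, let $v_i$ be the expected payoff if the agent's first $i$ decisions are completed by $\pi$. The *gap* of the round is

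$$G:=\sum_{i=1}^m\gamma^{m-i}(v_{i-1}-v_i).$$

**Lemma A.1.** Suppose that for every agent there is a possibly random pair, consisting of such an environment and a steady $\pi\in\Pi$, for which the gaps of the first $n$ rounds have expected sum at least $\Gamma$. If $\Gamma\ge8$ and $\Gamma>4\varepsilon n(pm+1)$, then $T(\varepsilon)\ge n/p$.

*Proof.* We use the performance difference argument of Kakade and Langford (2002). Let $T=n(m-1+L)$, so that $n\le pT\le n(pm+1)$. Fix the pair and define

$$\psi_t:=V^\pi(h_t)-V^\sigma(h_t),\qquad g_t:=V^\pi(h_t)-\mathbb E[pr_t+\gamma V^\pi(h_{t+1})\mid h_t,a_t].$$

The Bellman equation for $\sigma$ gives $\mathbb E\psi_t=\mathbb Eg_t+\gamma\,\mathbb E\psi_{t+1}$. Summing over $t$ and using $|\psi_t|\le1$,

$$p\,\mathbb E\,\mathrm{Reg}_T(\pi)\ge\sum_{t\le T}\mathbb Eg_t-2.$$

By steadiness, later rounds contribute equally to the two terms of $g_t$. Thus $g_t=(1-\gamma^L)\gamma^{m-i}(v_{i-1}-v_i)$ at the $i$-th decision, and $g_t=0$ at other steps. Now average over the pair. Since $1-\gamma^L\ge1/2$,

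$$p\,\mathbb E\,\mathrm{Reg}_T(\pi)\ge\Gamma/2-2\ge\Gamma/4>\varepsilon pT.$$

So every agent has expected regret above $\varepsilon T$ for some fixed pair. Hence $T(\varepsilon)\ge T\ge n/p$. ∎

**Lemma A.2.** If $\Pi$ has Littlestone dimension at least $d\ge1$ and $\varepsilon\le10^{-4}$, then $T(\varepsilon)\ge d/(2048\,p\varepsilon^2)$.

*Proof.* We use the construction of Ben-David et al. (2009). Take a tree that witnesses dimension $d$. Let $m=1$ and $J=\lfloor1/(1024\varepsilon^2)\rfloor$. Starting at the root, the environment displays the state of the current node for $J$ rounds. In each round a fair coin selects one of the node's two actions, and the payoff is the indicator that this action is played. The environment then follows the edge selected more often, breaking ties in a fixed way. After $d$ nodes all payoffs are zero.

Draw all coins in advance, and let $\pi\in\Pi$ follow the resulting path. This policy is steady. The agent's expected payoff is at most $J/2$ per node. By Khintchine's inequality, that of $\pi$ is at least $J/2+\sqrt{J/8}$. We may therefore take $n=dJ$ and $\Gamma=d\sqrt{J/8}$. Both conditions of Lemma A.1 hold because $512\le J<1/(512\varepsilon^2)$. ∎

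### A.7 Proof Theorem 5.2

**Upper bound.** For deterministic policies, apply Theorem 5.1 with $\log K=S\log A$.

For stochastic policies, round each action distribution to a grid with total variation error at most $p\varepsilon/2$. By coupling, every value changes by at most $\sum_kp\gamma^k(k+1)\,p\varepsilon/2=\varepsilon/2$. The rounded class has $\log K=O(SA\log(A/(p\varepsilon)))$. Apply Theorem 5.1 to it with accuracy $\varepsilon/2$.

**Lower bound.** It suffices to use deterministic comparators. Their Littlestone dimension is at least $S$, so Lemma A.2 settles the case $\alpha\le1$. Assume from now on that $\gamma A>1$.

*Parameters.* Fix $\zeta\in(0,1)$ and set

$$k=\Big\lfloor\frac{(1-\zeta)\log(1/\varepsilon)}{\log(1/\gamma)}\Big\rfloor,\qquad b=\big\lfloor\log_A\min\{k,\ S/k-1\}\big\rfloor,\qquad j=\lfloor k/b\rfloor,$$

$$m=k+j,\qquad N=A^k,\qquad R=A^b,\qquad\xi=\gamma R/9.$$

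As $\varepsilon\to0$, we have $b\to\infty$, $b=o(k)$ and $j=o(k)$. Hence $\xi^j\ge(\gamma/9)^jA^{k-b}=A^{k-o(k)}$. Since $A>1/\gamma$, for small $\varepsilon$ we have

$$\xi\ge2,\qquad\xi^{-j}\le\gamma^k,\qquad N\ge R\ge4.$$

Define the *fees* $f_i:=\xi^{i-j}/4$ for $0\le i\le j$. They satisfy $f_1+\dots+f_j\le1/2$. For $x\in\mathcal A^k$, let $x^{(1)},\dots,x^{(j)}\in\mathcal A^b$ be its first $j$ consecutive blocks of length $b$.

*One lock.* A lock has a secret $x\in\mathcal A^k$. It uses $k$ address states, and $jR$ check states indexed by $\{1,\dots,j\}\times\mathcal A^b$. A round at the lock proceeds as follows.

1. The address states are displayed in order. The agent's actions form an address $x'\in\mathcal A^k$.
2. The check states $(i,x'^{(i)})$ are displayed for $i=1,\dots,j$. The *depth* $\kappa\in\{0,\dots,j\}$ is the length of the initial run of checks at which the agent plays action $1$.
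3. The payoff is $1$ if $x'=x$ and $\kappa=j$. Otherwise it is $\frac12-\sum_{i=1}^\kappa f_i$.

A fixed state is displayed on the remaining steps. Call a round with $\kappa=j$ an *attempt*. The lock *retires* after a successful attempt, or once at least $N/2$ attempts have been made. A retired lock pays $1$ whatever the agent does.

The comparator plays $x_i$ at the $i$-th address state. At check state $(i,e)$ it plays $1$ if $e=x^{(i)}$, and $0$ otherwise. It earns $1$ in every round that it plays in full, so it is steady. Rounds at a retired lock have gap zero.

*The gap of one round.* We claim that, before retirement,

$$\begin{aligned}G\ \ge\ &\frac{\gamma^m}2\,\mathbf 1\{x'\ne x\}+\gamma^{j-\kappa}f_\kappa\,\mathbf 1\{\kappa\ge1,\ x'^{(\kappa)}\ne x^{(\kappa)}\}\\&-\gamma^{j-\kappa-1}\sum_{i=\kappa+1}^jf_i\,\mathbf 1\{x'\text{ and }x\text{ agree on blocks }\kappa+1,\dots,i\}.\end{aligned}\tag{12}$$

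If $x'=x$, the sequence $v_i$ is nonincreasing. Then $G\ge0$, while the right side of (12) is at most $0$.

Suppose that $x'\ne x$, with the first mismatch at position $i_0$. Then $v_i=1$ for $i<i_0$. For $i_0\le i\le k$, the address completed by the comparator also has its first mismatch at $i_0$. The comparator then reaches depth $\min\{j,\lfloor(i_0-1)/b\rfloor\}$, which does not depend on $i$. Hence $v_{i_0}=\dots=v_k\le1/2$, and the address decisions contribute at least $\gamma^m/2$.

At a check $i\le\kappa$ the agent plays $1$. If block $i$ agrees with the secret, the comparator also plays $1$, and the contribution is zero. Otherwise the comparator would have stopped and saved at least $f_i$, so the contribution is at least $\gamma^{j-i}f_i$. We keep only $i=\kappa$.

At check $\kappa+1$, if there is one, the agent stops. The comparator would have kept paying for as long as the blocks agree, which gives the last term of (12). Later checks contribute zero. This proves (12).

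*The total gap of one lock.* Suppose that the lock is played for $J:=\lceil N\gamma^{-m}\rceil$ rounds and that its secret is uniform. Fix the agent's random choices and the secrets of any other locks. Consider the *reference run*, in which this lock treats every address as wrong. This run does not depend on $x$. Until a successful attempt, the true run coincides with it.

Take a round in which the reference lock has not retired, and let $(x',\kappa)$ be its address and depth. Let $E$ be the event that $x$ differs from the addresses of all earlier reference attempts. Then $\Pr(E)\ge1/2$. On $E$, the true round has the same $(x',\kappa)$ and (12) applies. Off $E$, the true lock has retired and the gap is zero.

We have $\Pr(E,\ x\ne x')\ge1/2-1/N\ge1/4$. For $\kappa\ge1$, we likewise have $\Pr(E,\ x^{(\kappa)}\ne x'^{(\kappa)})\ge1/2-1/R\ge1/4$. In the negative term we drop the indicator of $E$ and use

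$$\sum_{i>\kappa}f_iR^{-(i-\kappa)}\le f_\kappa\sum_{l\ge1}(\gamma/9)^l\le\frac{\gamma f_\kappa}8.$$

Therefore

$$\mathbb E_xG\ge\frac{\gamma^m}8+\gamma^{j-\kappa}f_\kappa\Big(\frac{\mathbf 1\{\kappa\ge1\}}4-\frac{\mathbf 1\{\kappa<j\}}8\Big)\ge\frac{\gamma^m+\mathbf 1\{\kappa=j\}}{16}.$$

The last step uses $\gamma^jf_0\le\gamma^m/4$ when $\kappa=0$, and $f_j=1/4$ when $\kappa=j$.

Once the reference lock retires, the true lock has retired too. Either the reference lock is active in all $J$ rounds, or it sees at least $N/2$ attempts while active. The expected total gap is thus at least

$$\tfrac1{16}\min\{J\gamma^m,\ N/2\}=N/32.$$

*Many locks.* One lock uses $k+jR\le k(1+R)\le\min\{S,2k^2\}$ states. We can therefore place $M\ge S/(4k^2)$ locks on disjoint states, with $M\ge1$. Give them independent uniform secrets and visit them cyclically. Their comparators combine into one steady policy in $\Pi$.

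Apply Lemma A.1 with $n=MJ$ and $\Gamma=MN/32$. For small $\varepsilon$ we have $\Gamma\ge8$. Since $J\le2N\gamma^{-m}$ and $m=k+o(k)$,

$$\frac{\Gamma}{4n(pm+1)}\ge\frac{\gamma^m}{256(pm+1)}=\varepsilon^{1-\zeta+o(1)}>\varepsilon.$$

Consequently,

$$T(\varepsilon)\ge MJ\ge\frac S{4k^2}\Big(\frac A\gamma\Big)^k=S\,\varepsilon^{-(1-\zeta)(1+\alpha)+o(1)}.$$

As $\zeta$ was arbitrary, the theorem follows. ∎

### A.8 Proof Theorem 5.3

**Upper bound.** Assume $d<\infty$ and fix $T$. We use the experts of Ben-David et al. (2009) and Daniely et al. (2015), restricted to remain consistent with $\Pi$.

An expert is specified by at most $d$ times in $\{1,\dots,T\}$ and an action for each of them. It maintains a nonempty class $\Pi'$, initially $\Pi$. At a specified time it recommends the specified action $a$, provided that $\Pi'_{s_t,a}\ne\emptyset$. In every other case it recommends an action $a$ that maximizes the Littlestone dimension of $\Pi'_{s_t,a}$. Ties are broken in a fixed way, and the empty class has dimension $-1$. The expert then replaces $\Pi'$ by $\Pi'_{s_t,a}$. There are $K\le(AT+1)^d$ experts.

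At most one action preserves the dimension of $\Pi'$. Each departure from the maximizing action therefore lowers it. Hence, for every $\pi\in\Pi$ and every state sequence, some expert recommends $\pi(s_t)$ at all times $t\le T$.

Regard each expert as an external deviation that returns a member of its updated class, and run the rule (2)–(3) on these deviations. The maintained classes are nested and nonempty, so (5) holds with $N_k=N_k(\Pi)$.

Now fix $\pi\in\Pi$ and define $w^\pi$ by (3). On each trajectory, $w^\pi_{T+1}$ equals the weight of an expert that agrees with $\pi$ on the visited states. Lemma 4.2 holds pathwise for all experts, so it holds for $w^\pi$. Lemma 4.1 applies to $\pi$ directly. In particular, the expert need not agree with $\pi$ on counterfactual histories.

We obtain (11) for $\pi$, and hence $\mathbb E\,\mathrm{Reg}_T(\pi)\le\varepsilon T$ whenever $T\ge X\log(AT+1)$. Since $\log(AT+1)\le\log(2AX)+T/(2X)$, this holds for all $T\ge2X\log(2AX)$.

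**Lower bound.** Lemma A.2 gives the term $d$. Applied with arbitrarily large depths, it also covers $d=\infty$.

Fix $k$ with $\gamma^k\ge256\varepsilon\Lambda$. Take a labelled tree of depth $m=k+1$ with $N=N_k\ge2$ paths followed by policies in $\Pi$. Set

$$\Delta:=64\varepsilon\Lambda\gamma^{-k}\le\tfrac14,\qquad n:=\lfloor N/(24\Delta^2)\rfloor.$$

We show that $pT(\varepsilon)\ge N/(48\Delta^2)$, which is the claimed term. If $n<1/\varepsilon$, then $N/(48\Delta^2)\le1/\varepsilon$, and Lemma A.2 already gives this. Assume $n\ge1/\varepsilon$.

In each round the agent walks down the tree. For each of the $N$ paths $x$, define an environment whose payoff is Bernoulli with mean $1/2+\Delta$ on $x$ and mean $1/2$ elsewhere. A policy that follows $x$ is steady. The gap is zero when the agent follows $x$, and at least $\gamma^k\Delta$ otherwise.

We use the change of measure of Auer et al. (2002). Let $n_x$ be the number of the first $n$ rounds that follow $x$. In the environment where all means are $1/2$, some $x$ has $\mathbb E_0n_x\le n/N$. The relative entropy of $\mathrm{Bernoulli}(1/2)$ with respect to $\mathrm{Bernoulli}(1/2+\Delta)$ is at most $3\Delta^2$. By the chain rule, the relative entropy between the two laws of the first $n$ rounds is at most $3\Delta^2n/N\le1/8$. Pinsker's inequality then gives

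$$\mathbb E_xn_x\le n/N+n/4\le3n/4.$$

We may therefore take $\Gamma=\gamma^k\Delta n/4=16\varepsilon\Lambda n\ge8$. Since $pk\le k\log(1/\gamma)\le\Lambda$, we have $pm+1\le2\Lambda$, and so $\Gamma>4\varepsilon n(pm+1)$. Lemma A.1 gives $pT(\varepsilon)\ge n\ge N/(48\Delta^2)$. ∎

### A.9 Proof Corollary 5.4

In a labelled tree of depth $k+1$, every path followed by a policy is also followed by an expert of Section A.8 with $T=k+1$. Each expert follows one path. Thus $N_k\le(A(k+1)+1)^d$, and $\delta(\Pi)\le d$.

Since $N_k$ is nondecreasing, $B_\varepsilon\le N_{\lfloor\log(16/\varepsilon)/p\rfloor}\le p^{-\delta(\Pi)-o(1)}$ as $p\to0$. The upper bound of Theorem 5.3 then gives $T(\varepsilon)\le p^{-1-\delta(\Pi)-o(1)}$.

Conversely, take $p=1/(2k)$. Then $\gamma^k\ge1/2\ge256\varepsilon\Lambda$, and the lower bound gives $T(\varepsilon)\ge cN_k/(4p\varepsilon^2\Lambda^2)$. Let $k\to\infty$ along a sequence on which $\log N_k/\log k\to\delta(\Pi)$. ∎
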